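# The Sample Complexity of Detecting Problems in Logged Bandit Feedback

Claude

*Autonomous unpublished manuscript*

We determine, up to universal constants, how many records are needed to detect post-selection filtering and insufficient support in logged bandit feedback. London and Joachims bounded the error rates of control variate diagnostics for both faults. For filtering at rate $\epsilon$, with $K$ actions and propensities of at least $\kappa$, their guarantee needs at least order $\log(K/\delta)/(\kappa^2\epsilon^2)$ records to reach error probability $\delta$. We show that when $b\le K/2$ actions are filtered and $\epsilon\le1/8$, the optimal number has order

$$\frac1{\kappa\epsilon^2}\left[\frac{\log(1/\delta)}{b}+\log\left(1+\frac{\sqrt{K\log(1/\delta)}}{b}\right)\right].$$

One diagnostic attains this rate without knowing $b$ or $\epsilon$. It allows the blocked set to vary with the context, and it needs only a second moment bound on the importance weights. Knowledge of the logging policy does not improve the rate. We also give matching bounds for filters that block most actions, and for insufficient support.

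Additional Key Words and Phrases: off-policy evaluation, contextual bandits, data quality, minimax testing

## 1 INTRODUCTION

Inverse propensity scoring (IPS) estimates the value of a new policy from the logs of an old one. Its usual guarantee requires that every action had a chance of being shown, and that this chance was recorded correctly. Production systems can break either requirement without warning. A model may stop exploring some actions, or a business rule may veto its choices after the propensities have been computed.

London and Joachims [15] showed that averages of importance weights reveal both faults, and bounded the false positive rate (FPR) and false negative rate (FNR) of the resulting diagnostics. They did not establish how much data is necessary. Their filtering guarantee also assumes that the filter always blocks the same set, and that no propensity is very small. Finally, they left open whether a diagnostic gains anything from access to the logging policy.

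We address these questions with new diagnostics and matching lower bounds. Our main diagnostic pools evidence across actions, so it can detect a filter well before any single control variate looks unusual. In some cases it needs far fewer records than there are actions.

## 2 PRELIMINARIES

A *system* produces a log $S\triangleq(x_i,a_i,p_i,r_i)_{i=1}^n$ of i.i.d. records. Each holds a context, an action from a set $\mathcal A$ of size $K\ge2$, a logged propensity $p_i=p(a_i\mid x_i)\in(0,1]$, and a reward. The true probability of an action is $\pi_0(a\mid x)$. A system is *sound* if $\pi_0=p$ and $\pi_0$ has full support in every context. Rewards play no part in our diagnostics, and are zero in our lower bounds.

A *diagnostic* is a possibly randomized rule that reads $S$ and decides whether to raise an alarm. Unless stated otherwise, it does not know the propensities of unselected actions. We fix $\delta\in(0,1/4]$ and write $L\triangleq\log(1/\delta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $c,C$ denote such constants.

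We study three classes of faults.

1. **Insufficient support**, $\mathcal S(D)$. The propensities are accurate, but on average at least $D$ actions per context have probability zero.
2. **Varying filters**, $\mathcal V(b,\epsilon)$. The policy $p$ has full support, and $\pi_0(\cdot\mid x)$ is $p(\cdot\mid x)$ conditioned on avoiding a blocked set $B(x)\ne\mathcal A$. All blocked sets lie inside an unknown set $\mathcal B$ of $b$ actions, and $\mathbb E|B(x)|\ge\epsilon b$.
3. **Fixed filters**, $\mathcal F(b,\epsilon)$. This is the subclass of $\mathcal V(b,\epsilon)$ in which $B(x)\in\{\emptyset,\mathcal B\}$. It is the model of [15, Propositions 3 and 4].

## 3 CONTROL VARIATES

The control variate [18] of the policy that always picks $a$ is $\frac1n\sum_i\mathbb 1\{a_i=a\}/p_i$. Let $\mu_a$ be its mean and let $\theta_a\triangleq\mu_a-1$. Every sound system has $\theta=0$. Throughout, we assume that each $\mu_a$ is finite and that, for a known $\kappa\in(0,1/K]$,

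$$\mathbb E\left[\frac{\mathbb 1\{a_i=a\}}{p_i^2}\right]\le\frac{\max\{1,\mu_a\}}{\kappa}\qquad\text{for all }a\in\mathcal A.\tag{1}$$

The *floor* $p_i\ge\kappa$ used in [15] implies (1). For a sound system, (1) says only that each action's propensity has harmonic mean at least $\kappa$, so importance weights may be unbounded.

The *sample complexity* $n^*(\mathcal C)$ of a fault class $\mathcal C$ is the least $n$ at which some diagnostic has FPR at most $\delta$ on every sound system and FNR at most $\delta$ on every system in $\mathcal C$. Contexts may be continuous. Our upper bounds use only (1), and our lower bounds use only systems that satisfy the floor. Each rate therefore holds under either assumption.

Propensity checks go back to Li et al. [11], whose harmonic mean test needs the logging policy, and to Lefortier et al. [10], who use average importance weights. Sachdeva et al. [17] study learning under deficient support. Jeunen and London [8] show that the checks of [11, 15] can miss unobserved confounding. We know of no earlier sample complexity lower bounds for the fault classes above.

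There is also a close connection to high-dimensional testing. Under the floor, rejection sampling as in [12] turns a sound log into uniformly distributed actions. Uniformity testing is well understood, including at high confidence [4, 9, 16] and, asymptotically, against sparse alternatives [1]. This reduction is unavailable under (1), and it does not tell us which alternatives a filter can produce. The shape of our rate function $\Psi$ is familiar from Gaussian sparse detection [3, 14].

We borrow several techniques: clipping with exponential moment bounds [2], tempering a quadratic statistic [6], screening on a separate sample [13], summing log-mixture scores [19], splitting categories [5], and second moment lower bounds [7].

## 4 SUMMARY OF THEORETICAL CONTRIBUTIONS

Let $g\triangleq K-b$ be the number of actions outside $\mathcal B$, and define

$$\Psi(s)\triangleq\frac Ls+\log\left(1+\frac{\sqrt{KL}}s\right).$$

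The table gives our main results, with $\epsilon\le1/8$. The middle column is the order of $n$ that the bounds of [15] require, at a minimum, to certify error $\delta$.

| Fault | Guarantee of [15] | Order of $n^*$ | Proposition |
|---|---|---|---|
| Fixed filter, $b\le K/2$ | $\frac{\log(K/\delta)}{\kappa^2\epsilon^2}$ | $\frac{\Psi(b)}{\kappa\epsilon^2}$ | 4 |
| Fixed filter, $K/2<b<K$, $b\kappa\le\frac12$ | $\frac{\log(K/\delta)}{\kappa^2\epsilon^2}$ | $\frac1{K\kappa}\left[\frac L{\epsilon^2}+\frac{g\sqrt{L/K}}{\epsilon^2}+\frac{\sqrt{gL}}\epsilon\right]$ | 5 |
| Varying filter, $b<K$ | none | $\frac{\Psi(\min\{b,g\})}{\kappa\epsilon^2}$ | 4 |
| Varying filter, $b=K$ | none | $\infty$ | 4 |
| Support, $K\kappa\le\frac14$, $D\le\frac{K-2}4$ | $\frac L{\kappa^2D^2}$ | $\frac{KL}{\kappa D^2}$ | 2 |

One factor of $\kappa$ can be saved routinely. Under the floor, using Bernstein's inequality in [15] gives $\log(K/\delta)/(\kappa\epsilon^2)$ for fixed filters, and gives the upper bound in the last row. The remaining gain comes from pooling actions. For example, take $\kappa=1/K$, $b=K/2$, and constant $\epsilon$ and $\delta$. The original bound needs order $K^2\log K$ records, its Bernstein version needs $K\log K$, and the optimum is $\sqrt K$.

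The results also show when it helps to know the logging policy. For varying filters, and for fixed filters with $b\le K/2$, it improves the worst-case sample complexity by at most a constant factor. In particular, the harmonic mean test cannot beat our rate. For insufficient support, it saves a factor of order at least $1/(\kappa D)$.

Appendices A–C give the diagnostics and formal statements, and Appendix D contains the proofs.

## 5 CONCLUSIONS AND FUTURE WORK

Clipped and pooled control variates detect filtering and insufficient support at the optimal rates. Our results concern rates: the constants are large and unoptimized, and we report no experiments. Some parameter ranges also lack matching bounds. These are filtering rates above $1/8$, fixed filters with $b\kappa>1/2$, and support faults outside the range in the table. Closing these gaps, and calibrating the diagnostics for practical use, are natural next steps.

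## A FINITE SAMPLES AND HEAVY TAILS

Under (1), a single record can dominate a control variate. We limit its influence with $\operatorname{clip}(y)\triangleq\max\{-1,\min\{1,y\}\}$. For every real $y$,

$$e^{\pm\operatorname{clip}(y)}\le1\pm y+y^2.\tag{2}$$

By symmetry it suffices to check the plus sign. The inequality is standard on $[-1,1]$. Its right side exceeds $3$ when $y>1$, and exceeds $1$ when $y<-1$. Thus two moments of a variable control the exponential moments of its clipped version.

## B DETECTING INSUFFICIENT SUPPORT

With accurate propensities, $\mu_a=\Pr_x\{\pi_0(a\mid x)>0\}$. Hence $\bar\theta\triangleq\frac1K\sum_a\theta_a\le-D/K$ on $\mathcal S(D)$, as observed in [15]. We test for this by clipping their uniform-policy control variate.

**Diagnostic 1.** *Let $t\triangleq\sqrt{LK\kappa/n}$ and $H\triangleq\sum_{i=1}^n\operatorname{clip}(t/(Kp_i))-nt$. Raise an alarm if $H\le-3L$.*

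**Proposition 1.** *Diagnostic 1 has the following error rates.*

- ***FPR**: at most $\delta$ on every sound system.*
- ***FNR**: at most $\exp(5L-\alpha\sqrt{nK\kappa L})$ if $\bar\theta\le-\alpha<0$. This is at most $\delta$ when $n\ge36L/(K\kappa\alpha^2)$.*

One might hope to do better by inspecting the propensities themselves, since removing an action raises the propensities of the others. The next result shows that this does not help in the worst case.

**Proposition 2.** *If $K\ge3$, $K\kappa\le1/4$ and $0<D\le(K-2)/4$, then $n^*(\mathcal S(D))\asymp KL/(\kappa D^2)$.*

The proofs are in Appendices D.1 and D.2. By contrast, a diagnostic that can evaluate $\pi_0(\cdot\mid x_i)$ needs only $\lceil KL/D\rceil$ records, because each context is deficient with probability at least $D/K$.

## C DETECTING INCORRECT PROPENSITIES

Incorrect propensities can move some $\theta_a$ up and others down, leaving $\bar\theta=0$. The evidence may sit in a few actions or be spread thinly over many. Our diagnostic uses one part of the log to score each action. It uses a second part to estimate each $\theta_a^2$, and gives more weight to actions with high scores.

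Let $\lambda\triangleq\kappa n/4$, $\rho\triangleq\min\{1,L/K\}$, $c_0\triangleq10^{-6}$ and $W_i\triangleq\kappa/p_i$. Define the grid

$$\mathcal T\triangleq\{1/8\}\cup\{2^{-j}:j\ge4,\ \lambda4^{-j}\ge1\}.$$

**Diagnostic 2.** *Draw independent $N_1,N_2\sim\operatorname{Poisson}(n/4)$. If $N_1+N_2>n$, raise no alarm. Otherwise, let $I_a$ and $J_a$ index the records with action $a$ among the first $N_1$ and the next $N_2$ records, respectively. Compute*

$$\begin{aligned}
Y_a(t)&\triangleq\sum_{i\in I_a}\operatorname{clip}(tW_i)-\lambda t,&
Z_a&\triangleq\max_{t\in\mathcal T}\big(|Y_a(t)|-4\lambda t^2\big)_+,\\
Q_a&\triangleq\frac1\lambda\Big[\Big(\sum_{i\in J_a}W_i-\lambda\Big)^2-\sum_{i\in J_a}W_i^2\Big],&
w_a&\triangleq\min\big\{c_0,\ c_0\lambda,\ \sqrt{\rho e^{Z_a}}\big\},
\end{aligned}$$

*and $T_a\triangleq\log(1+\rho e^{Z_a})+\operatorname{clip}(w_aQ_a)$. Raise an alarm if $\sum_aT_a\ge21L$.*

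The following guarantee, proved in Appendix D.3, makes no assumption about the cause of the fault.

**Proposition 3.** *Let $f(y)\triangleq\log\big(1+\sqrt\rho\,(e^y-1)\big)$. Diagnostic 2 has the following error rates.*

- ***FPR**: at most $\delta$ on every sound system, for every $n$.*
- ***FNR**: on any system satisfying (1), at most*

$$e^{-n/6}+\exp\left(42L-\frac{c_0}{32}\sum_{a\in\mathcal A}f\left(\frac{\lambda\min\{\theta_a^2,|\theta_a|\}}{256}\right)\right).$$

*In particular, suppose the average of $|\theta_a|$ over some $s$ actions is at least $\alpha\in(0,1]$. Then the FNR is at most $\delta$ once*

$$n\ge C\,\Psi(s)/(\kappa\alpha^2).\tag{3}$$

### C.1 Post-Selection Filtering

A varying filter can leave the control variate of a blocked action unchanged, because the action gains in some contexts what it loses in others. An action that is never blocked can only gain. This is enough for detection.

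**Proposition 4.** *Let $0<\epsilon\le1/8$.*

1. *If $1\le b<K$, then $n^*(\mathcal V(b,\epsilon))\asymp\Psi(\min\{b,g\})/(\kappa\epsilon^2)$.*
2. *If $1\le b\le K/2$, then $n^*(\mathcal F(b,\epsilon))\asymp\Psi(b)/(\kappa\epsilon^2)$.*
3. *$n^*(\mathcal V(K,\epsilon))=\infty$.*

*Diagnostic 2 attains the upper bounds, which hold for every $\epsilon\le1$. The lower bounds hold even for diagnostics that know the function $p(\cdot\mid\cdot)$ and the context distribution.*

When a fixed filter blocks most actions, the displaced traffic goes to a small set, and the rate takes a different form.

**Proposition 5.** *If $K/2<b<K$, $b\kappa\le1/2$ and $0<\epsilon\le1/8$, then*

$$n^*(\mathcal F(b,\epsilon))\asymp\frac1{K\kappa}\left[\frac L{\epsilon^2}+\frac{g\sqrt{L/K}}{\epsilon^2}+\frac{\sqrt{gL}}\epsilon\right].\tag{4}$$

The third term is the time needed for displaced records to repeat actions. It dominates, for example, when $g=\sqrt K$ and $\epsilon,\delta$ are constant. The proofs are in Appendices D.4 and D.5.

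## D DEFERRED PROOFS

### D.1 Proof of Proposition 1

The variable $1/(Kp_i)$ has mean $1+\bar\theta$. By (1), its second moment is at most $(2+\bar\theta)/(K\kappa)$. When $\bar\theta\le0$, independence and (2) therefore give

$$\mathbb Ee^{\pm H}\le\exp(\pm nt\bar\theta+2L).$$

For a sound system, Markov's inequality gives $\Pr\{H\le-3L\}\le e^{-3L}\,\mathbb Ee^{-H}\le\delta$. If $\bar\theta\le-\alpha$, it gives $\Pr\{H>-3L\}\le e^{3L}\,\mathbb Ee^H\le e^{5L-nt\alpha}$. ∎

### D.2 Proof of Proposition 2

We begin with two lemmas that underlie all of our lower bounds.

**Lemma 1.** *Suppose a diagnostic has FPR at most $\delta$ under the law $P^n$. Let $M\ll P^n$ be a finite measure, and let $\Lambda\triangleq\mathbb E_{P^n}(dM/dP^n)^2$. Then $M(\mathrm{alarm})\le\sqrt{\delta\Lambda}$. If $M$ is a mixture of laws under which the FNR is at most $\delta$, then $\log\Lambda\ge L/2$.*

*Proof.* The first claim is Cauchy–Schwarz. In the second case it gives $\Lambda\ge(1-\delta)^2/\delta\ge\delta^{-1/2}$, since $\delta\le1/4$. □

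Our examples are easiest to describe with hidden randomness. A *randomized system* has an observed label $j$ and an independent hidden variable $V$, uniform on $[0,1)$. Together they determine the policies and the blocked set for a record. A *realization* of this system has observed context $x=(j,u)$, with $u$ uniform and independent of $j$, and sets $V=\sigma(u)$ for a fixed measure-preserving map $\sigma$. The law of $(j,V)$ is unchanged, so realizations preserve the floor, soundness, and all fault parameters.

**Lemma 2.** *Suppose a diagnostic errs with probability at most $\delta$ on every realization of every system in a family of randomized systems. Then some diagnostic does so on the family itself, seeing only $(j_i,a_i,p_i)_{i=1}^n$.*

*Proof.* The new diagnostic draws independent uniform $u_i$ and runs the old one. To analyze it, divide $[0,1)$ into $N$ equal cells. Set $\sigma(u)=(Nu+\zeta_{\lfloor Nu\rfloor})\bmod1$, with independent uniform offsets $\zeta_k$. Every such map preserves measure.

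Given $u_1,\dots,u_n$ in distinct cells, the values $\sigma(u_i)$ are independent and uniform. The log of a random realization is therefore within total variation $n^2/N$ of the simulated log. Hence the new diagnostic errs with probability at most $\delta+n^2/N$. Let $N\to\infty$. □

The upper bound of Proposition 2 is Proposition 1 with $\alpha=D/K$. For the lower bound, put

$$\beta\triangleq\frac D{K-2}\le\frac14,\qquad\omega\triangleq(K-2)\kappa\le\frac14,\qquad h\triangleq\frac{1-\omega}2.$$

Consider the densities $\phi(u)\triangleq2\cdot\mathbb 1\{|u|\le1/4\}$ and $\psi(u)\triangleq8(1-8|u|)_+$. Note that $\beta\psi\le\phi$ and that $\psi$ is $64$-Lipschitz.

The sound system draws a hidden $U\sim\phi$ and uses the propensities $(h+U,h-U,\kappa,\dots,\kappa)$. With probability $1-\beta$, the faulty system does the same with $U\sim(\phi-\beta\psi)/(1-\beta)$. Otherwise it draws $U\sim\psi$ and uses $(\frac12+U,\frac12-U,0,\dots,0)$. Both systems satisfy the floor, since $h-\frac14\ge\frac18\ge\kappa$. The faulty one omits $D$ actions on average.

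We now bound the $\chi^2$ divergence between the two laws of $(a_i,p_i)$. Actions $3,\dots,K$ contribute $\omega\beta^2$ in total. For each of actions 1 and 2, the sound density at propensity $y$ is $y\phi(y-h)$. The faulty density differs from it by

$$y\beta\,[\psi(y-\tfrac12)-\psi(y-h)].$$

This difference vanishes unless $|y-h|\le1/4$, and its magnitude is at most $32y\beta\omega$. Each of the two actions thus contributes at most $256\beta^2\omega^2$, and

$$\chi^2\le\omega\beta^2+512\beta^2\omega^2\le\frac{129\kappa D^2}{K-2}.$$

Since $\Lambda=(1+\chi^2)^n$, Lemmas 1 and 2 give $n\ge(K-2)L/(258\kappa D^2)$. ∎

### D.3 Proof of Proposition 3

Extend the log to an infinite i.i.d. sequence, so that the statistics are always defined. The rule for $N_1+N_2>n$ cannot increase the FPR. By a Chernoff bound, it adds at most $(e/4)^{n/2}\le e^{-n/6}$ to the FNR.

The $2K$ collections $(W_i)_{i\in I_a}$ and $(W_i)_{i\in J_a}$ are now independent Poisson processes, so the $T_a$ are independent. Fix an action and drop its subscript. By (1), the common intensity $\nu$ of its two processes satisfies

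$$m_1\triangleq\int W\,d\nu=\lambda(1+\theta),\qquad m_2\triangleq\int W^2\,d\nu\le\lambda(1+|\theta|).$$

Let $d\triangleq\lambda\min\{\theta^2,|\theta|\}$. Call the action *quiet* if $|\theta|\le1$ and $\lambda\theta^2\le1$.

**Lemma 3.** *If the action is quiet, then $\mathbb Ee^Z\le5$. If $d\ge256$, then $\mathbb Ee^{-Z}\le e^{-d/64}$.*

*Proof.* The exponential formula for Poisson processes and (2) give

$$\mathbb Ee^{\pm Y(t)}=\exp\left(\int\big(e^{\pm\operatorname{clip}(tW)}-1\big)\,d\nu\mp\lambda t\right)\le\exp\big(\pm\lambda t\theta+\lambda t^2(1+|\theta|)\big).$$

For a quiet action, $\lambda t|\theta|\le(1+\lambda t^2)/2$. Therefore

$$\mathbb Ee^Z\le1+2\sqrt e\sum_{t\in\mathcal T}e^{-3\lambda t^2/2}.$$

If $\mathcal T$ is a singleton, the sum is at most one. Otherwise the values $\lambda t^2$ are all at least one and grow by factors of four, so the sum is at most $\sum_{k\ge0}e^{-3\cdot4^k/2}<1$. This proves the first claim.

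For the second, let $\tau\triangleq\min\{1,|\theta|\}$, and let $t$ be the power of two in $(\tau/16,\tau/8]$. If $|\theta|\ge1$, then $t=1/8$. Otherwise $\lambda t^2>d/256\ge1$. In both cases $t\in\mathcal T$, so $Z\ge\operatorname{sign}(\theta)Y(t)-4\lambda t^2$. Since $t(5+|\theta|)\le3|\theta|/4$,

$$\mathbb Ee^{-Z}\le\exp\big(-\lambda t|\theta|+\lambda t^2(5+|\theta|)\big)\le e^{-\lambda t|\theta|/4}\le e^{-d/64}.\qquad\square$$

**Lemma 4.** *Fix $0<w\le c_0\min\{1,\lambda\}$, and let $m\triangleq w\lambda\theta^2$. Then*

$$\mathbb Ee^{-\operatorname{clip}(wQ)}\le1+4w^2-\tfrac18\min\{1,m\}.$$

*If $\theta=0$, then also $\mathbb Ee^{\operatorname{clip}(wQ)}\le1+2w^2$.*

*Proof.* Write $\lambda Q=S_2-2\lambda S_1+\lambda^2$, where $S_1=\sum_iW_i$ and $S_2=\sum_{i\ne i'}W_iW_{i'}$. The Poisson factorial moment formulas give $\mathbb ES_1=m_1$, $\mathbb ES_2=m_1^2$, and

$$\operatorname{Var}S_1=m_2,\qquad\operatorname{Cov}(S_1,S_2)=2m_1m_2,\qquad\operatorname{Var}S_2=4m_1^2m_2+2m_2^2.$$

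Hence $\mathbb EQ=\lambda\theta^2$ and $\operatorname{Var}Q=2m_2^2/\lambda^2+4\theta^2m_2$. So $X\triangleq wQ$ has mean $m$. Using $w\le c_0$ and $w^2\theta^2\le c_0m$,

$$\operatorname{Var}X\le4w^2+4w^2\theta^2+4wm(1+|\theta|)\le4w^2+8c_0m+4\sqrt{c_0}\,m^{3/2}.$$

If $m\le1/2$, then (2) gives

$$\mathbb Ee^{-\operatorname{clip}(X)}\le1-m+m^2+\operatorname{Var}X\le1+4w^2-m/4.$$

If $m>1/2$, then Chebyshev's inequality gives

$$\Pr\{X<m/2\}\le64c_0^2+64c_0+16\sqrt{2c_0}\le0.023,$$

and so $\mathbb Ee^{-\operatorname{clip}(X)}\le e^{-1/4}+0.023e<7/8$.

When $\theta=0$, we have $\mathbb EQ=0$ and $\mathbb EQ^2\le2$, and the last claim follows from (2). □

We apply Lemma 4 conditionally on $Z$, which determines $w$ and is independent of $Q$.

**FPR.** For a sound system, $w^2\le\rho e^Z$ and $2w^2\le1$ imply

$$\mathbb Ee^T\le\mathbb E\big[(1+\rho e^Z)(1+2w^2)\big]\le1+4\rho\,\mathbb Ee^Z\le e^{20\rho}.$$

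Since $K\rho\le L$, the alarm probability is at most $e^{20L-21L}=\delta$.

**FNR.** For a quiet action, $4\mathbb Ew^2\le20\rho$ by Lemma 3. For any other action, $\min\{1,\lambda\}\le\lambda\theta^2$, and so $4w^2\le4c_0\min\{1,m\}\le\frac1{16}\min\{1,m\}$. The logarithmic term of $T$ is nonnegative, so in both cases

$$\mathbb Ee^{-T}\le1+20\rho-\tfrac1{16}\,\mathbb E\min\{1,m\}.\tag{5}$$

Both $\lambda\theta^2$ and $\lambda|\theta|$ are at least $d$. The definition of $w$ therefore gives

$$\min\{1,m\}\ge c_0\min\{1,\ d^2,\ \sqrt\rho\,e^{Z/2}d\}.\tag{6}$$

Put $y\triangleq d/256$. We claim that

$$\mathbb Ee^{-T}\le\exp\big(21\rho-c_0f(y)/32\big).\tag{7}$$

There are three cases.

- *$y<1$.* The minimum on the right of (6) is at least $\min\{y^2,\sqrt\rho\,y\}\ge\sqrt\rho\,y-\rho$. Also $f(y)\le2\sqrt\rho\,y$. Now (5) gives (7).
- *$y\ge1$ and $\sqrt\rho\,e^y<1$.* Lemma 3 gives $\Pr\{Z<2y\}\le e^{-2y}\le1/2$. When $Z\ge2y$, the right side of (6) is at least $c_0\sqrt\rho\,e^y\ge c_0f(y)$. Again (5) gives (7).
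- *$y\ge1$ and $\sqrt\rho\,e^y\ge1$.* The action is not quiet, so $\mathbb E[e^{-\operatorname{clip}(wQ)}\mid Z]\le1$. By Lemma 3, $\mathbb Ee^{-T}\le\rho^{-1}\mathbb Ee^{-Z}\le e^{-2y}\le e^{-f(y)}$.

Multiplying (7) over actions and applying Markov's inequality proves the FNR bound.

For later use, note also that $m\ge c_0\min\{\lambda,\sqrt\rho\}\,\lambda\theta^2$. Using this directly in (5) gives

$$\mathrm{FNR}\le e^{-n/6}+\exp\left(41L-\frac{c_0}{16}\sum_a\min\{1,\ \lambda^2\theta_a^2,\ \sqrt\rho\,\lambda\theta_a^2\}\right).\tag{8}$$

**Sample size.** The function $f$ is convex and increasing, with $f(0)=0$. Since $e^v-1\le ve^v$ for $v\ge0$,

$$f^{-1}(v)=\log\big(1+(e^v-1)/\sqrt\rho\big)\le v+\log(1+v/\sqrt\rho).$$

Taking $v=L/s$ shows that $sf(\Psi(s))\ge L$ when $\rho=L/K$. The same holds when $\rho=1$, since $f$ is then the identity.

Next, $\min\{v^2,v\}\ge v^2/(1+v)$, and the latter function is convex and increasing. By Jensen's inequality, the sum in the FNR bound is at least $sf(\lambda\alpha^2/512)$. Under (3) with $C\ge2048$, convexity makes this at least $CL/2048$. Condition (3) also gives $n\ge CL$, because $s\kappa\le1$. For large $C$, both terms of the FNR bound are at most $\delta/2$. ∎

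### D.4 Proof of Proposition 4

We need a standard estimate for the overlap of random sets.

**Lemma 5.** *Let $G,G'$ be independent uniform $k$-subsets of an $N$-set, and let $s\triangleq\min\{k,N-k\}$. For $u\ge0$,*

$$\log\mathbb E\exp\big(u(|G\cap G'|-k^2/N)\big)\le\min\Big\{us,\ \frac{s^2}N(e^u-1)^2\Big\}.$$

*Proof.* Complementing both sets leaves the centered overlap unchanged, so we may take $k=s$. The first bound is then immediate. Any $i$ given elements all lie in $G'$ with probability at most $(s/N)^i$. Expanding $\prod_{a\in G}(1+(e^u-1)\mathbb 1\{a\in G'\})$ thus gives $\mathbb Ee^{u|G\cap G'|}\le\exp(s^2(e^u-1)/N)$. Finally, $e^u-1-u\le(e^u-1)^2$. □

**Upper bounds.** Let $z(x)\triangleq1-p(B(x)\mid x)$ and $\vartheta\triangleq\mathbb E[1/z(x)]-1$. We have $\mu_a=\mathbb E[\mathbb 1\{a\notin B(x)\}/z(x)]$. Since $b<K$, some action is never blocked, and so $\vartheta$ is finite. Hence

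$$\theta_a=\vartheta\quad(a\notin\mathcal B),\qquad\theta_a\le\vartheta-\Pr\{a\in B(x)\}\quad(a\in\mathcal B).$$

If $\vartheta\ge\epsilon/2$, all $g$ actions outside $\mathcal B$ have $\theta_a\ge\epsilon/2$. Otherwise the average of $\theta_a$ over $\mathcal B$ is at most $-\epsilon/2$. As $\Psi$ is decreasing, (3) gives both upper bounds.

**Lower bounds.** By Lemma 2, we may use randomized filters. Let the observed label $j$ be uniform on $\mathcal A$, and set

$$p(a\mid j)\triangleq\kappa+(1-K\kappa)\mathbb 1\{a=j\}.\tag{9}$$

Let $P$ be the resulting sound law. Every system in this proof has the same $p$ and the same context distribution, so revealing them does not affect the argument.

Partition $\mathcal B$ into one or two parts $B_k$. Given $j$, block $B_k$ with probability $\tau(1-p(B_k\mid j))$, and block nothing with the remaining probability. We will choose $\tau$ so that these probabilities are valid. The factor $1-p(B_k\mid j)$ cancels the filter's renormalization. The likelihood ratio of a record against $P$ is therefore $1+\tau\varphi_{\mathcal B}(j,a)$, where

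$$\varphi_{\mathcal B}(j,a)\triangleq p(\mathcal B\mid j)-\mathbb 1\{a\in\mathcal B\}.$$

Under $P$ the action is uniform, and $p(\mathcal B\mid j)=b\kappa+(1-K\kappa)\mathbb 1\{j\in\mathcal B\}$. The law of total covariance gives

$$\mathbb E_P[\varphi_{\mathcal B}\varphi_{\mathcal B'}]=\gamma\left(|\mathcal B\cap\mathcal B'|-\frac{b^2}K\right),\qquad\gamma\triangleq\frac{1-(1-K\kappa)^2}K\le2\kappa.$$

Suppose $b<K$, and mix over a uniformly random $\mathcal B$. With $u\triangleq n\gamma\tau^2$,

$$\Lambda=\mathbb E_{\mathcal B,\mathcal B'}\big(1+\tau^2\,\mathbb E_P[\varphi_{\mathcal B}\varphi_{\mathcal B'}]\big)^n\le\mathbb E\exp\big(u(|\mathcal B\cap\mathcal B'|-b^2/K)\big).$$

Let $s\triangleq\min\{b,g\}$. Lemmas 1 and 5 force both $u\ge L/(2s)$ and $u\ge\log(1+\sqrt{KL/2}/s)$. Thus $u\ge\Psi(s)/4$, and

$$n\ge\frac{\Psi(s)}{8\kappa\tau^2}.\tag{10}$$

It remains to choose the parts and $\tau$. Averaged over $j$, the part $B_k$ is blocked with probability $\tau(1-|B_k|/K)$.

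1. For a varying filter, use two parts of size at most $K/2$ (one may be empty), and $\tau=2\epsilon$. Every action in $\mathcal B$ is blocked with probability at least $\epsilon$, and (10) proves the first claim.
2. For a fixed filter, use one part and $\tau=\epsilon K/g$. This is valid whenever $\epsilon\le g/K$, and it blocks $\mathcal B$ with probability $\epsilon$. When $b\le K/2$ we have $\tau\le2\epsilon$, and (10) proves the second claim.
3. For $b=K$, use parts of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, and $\tau=1$. The two blocking probabilities sum to one, and every action is blocked with probability at least $1/3$. Yet $\varphi_{\mathcal A}=0$, so the log has law $P^n$. No diagnostic can have both error rates below $1/2$. ∎

### D.5 Proof of Proposition 5

We refer to the three summands of (4), each including the factor $1/(K\kappa)$, as the first, second and third terms.

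**Upper bound.** We may assume $g\ge C_1L$ for a large universal constant $C_1$. If this fails, split each action into $k\triangleq\lceil C_1L/g\rceil$ copies, assign each record to a uniformly random copy of its action, and divide its propensity by $k$. This replaces $(K,g,\kappa)$ with $(kK,kg,\kappa/k)$. It preserves soundness, the filter model, (1), and the product $K\kappa$. Since $kg\le2C_1L$, all three new terms are at most a constant times the original first term. In particular, we may assume $\rho=L/K$.

Run both diagnostics at level $\delta/2$, which changes $L$ by a constant factor, and raise an alarm if either does. Under a fixed filter, $\theta_a\le-\epsilon$ on $\mathcal B$ and $\theta_a=\vartheta$ elsewhere.

If $g\vartheta\le b\epsilon/2$, then $\bar\theta\le-\epsilon/4$. By Proposition 1, a constant times the first term suffices.

Otherwise $\vartheta\ge\epsilon K/(4g)$, and the sum in (8) is at least

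$$\min\left\{g,\ \frac{\lambda^2\epsilon^2K^2}{16g},\ \sqrt{\frac LK}\,\frac{\lambda\epsilon^2K^2}{16g}\right\}.$$

When $n$ is a large multiple of the right side of (4), each entry is at least $C_1L$, and so is $n$. The FNR is then at most $\delta$.

**Lower bound, first term.** Fix $\mathcal B$. Give each of its actions propensity $\kappa$, and divide the remaining mass evenly among the other actions. Blocking $\mathcal B$ with probability $\epsilon$ gives

$$\chi^2=\frac{\epsilon^2b\kappa}{1-b\kappa}\le2\epsilon^2K\kappa.$$

By Lemmas 1 and 2, $n\ge L/(4K\kappa\epsilon^2)$.

**Reductions.** The first term dominates the second if $g<\sqrt{KL}$. It dominates both other terms, up to a constant, if $g<6L$.

If $\epsilon\le g/K$, the second term dominates the third. In that case (10) applies with $\tau=\epsilon K/g$, and it yields the second term when $g\ge\sqrt{KL}$.

We may therefore assume $6L\le g<\epsilon K$. This implies $g\ge9$, $g<K/8$ and $K\kappa\le4/7$.

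**Construction.** We balance the filter so that it leaves the total frequency of the actions $O\triangleq\{3,\dots,K\}$ unchanged. Each record has a *hidden* type $j\in\{1,2\}$ and uses the policy (9). Its large propensity is $h\triangleq1-(K-1)\kappa\ge3/7$. In the sound law $P$, the two types are equally likely.

For a $(g-1)$-subset $G\subset O$, define a faulty law $P_G$ whose filter permits only $\{1\}\cup G$. A record is:

- filtered and of type 1 with probability $\epsilon$;
- filtered and of type 2 with probability $\eta$, chosen below;
- unfiltered and of type 2 with probability $1/2$;
- unfiltered and of type 1 otherwise.

Let $q\triangleq\epsilon\kappa/(1-b\kappa)+\eta/g$. We choose $\eta$ so that $(g-1)q=(K-2)\kappa(\epsilon+\eta)$, that is,

$$\eta\left[\frac{g-1}g-(K-2)\kappa\right]=\epsilon\kappa\left[K-2-\frac{g-1}{1-b\kappa}\right].$$

The left bracket is at least $\frac89-\frac47>\frac14$, and the right bracket lies in $[0,K]$. Therefore

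$$0\le\eta\le4\epsilon K\kappa,\qquad\epsilon+\eta\le4\epsilon\le\tfrac12,\qquad\eta/g\le q\le5\epsilon K\kappa/g.$$

The filter is thus well defined, and it fires with probability at least $\epsilon$. The observed pairs $(a_i,p_i)$ have the following probabilities.

| Pair | $P$ | $P_G$ |
|---|---|---|
| $(1,h)$ | $h/2$ | $h/2+\kappa(\epsilon+\eta)-\eta/g$ |
| $(2,h)$ | $h/2$ | $h/2$ |
| $(1,\kappa)$ | $\kappa/2$ | $\kappa/2+\eta/g$ |
| $(2,\kappa)$ | $\kappa/2$ | $\kappa/2-\kappa(\epsilon+\eta)$ |
| $(a,\kappa)$, $a\in O$ | $\kappa$ | $\kappa(1-\epsilon-\eta)+q\mathbb 1\{a\in G\}$ |

Draw $G$ uniformly, and let $\bar P\triangleq\mathbb E_GP_G$. By the choice of $\eta$, $\bar P$ agrees with $P$ on $O$.

**Lower bound, second term.** Suppose $g\ge\sqrt{KL}$, and let $v\triangleq n\kappa\epsilon^2K^2/g^2$. Summing over the observed pairs,

$$\sum\frac{P_GP_{G'}}P=1+\chi^2(\bar P\,\|\,P)+\frac{q^2}\kappa\left(|G\cap G'|-\frac{(g-1)^2}{K-2}\right).$$

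The table gives $\chi^2(\bar P\,\|\,P)\lesssim\kappa\epsilon^2+q^2/\kappa$. Hence both $n\chi^2(\bar P\,\|\,P)$ and $nq^2/\kappa$ are at most $Cv$. By Lemma 5, the mixture $\mathbb E_GP_G^n$ has

$$\log\Lambda\le Cv+\frac{2g^2}K\big(e^{Cv}-1\big)^2.$$

If $v\le c\sqrt{KL}/g$ for a small constant $c$, then $v\le c$ and the right side is below $L/2$. This contradicts Lemma 1. So $v>c\sqrt{KL}/g$, which gives the second term.

**Lower bound, third term.** Suppose a successful diagnostic exists with $n\le c\sqrt{gL}/(\epsilon K\kappa)$. Since $L\le g\le K$,

$$ngq\le5c\sqrt{gL},\qquad nq\le5c,\qquad n\kappa\epsilon^2\le c.\tag{11}$$

View $P_G$ as a mixture, and call a record *planted* if it comes from the mass $\eta/g$ at $(1,\kappa)$ or from a mass $q$ on $G$. The law of the other records does not depend on $G$. Let $E$ be the event that no record is planted at $(1,\kappa)$ and that the records planted in $O$ have distinct actions.

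Let $J$ be the number planted in $O$. For small $c$, (11) and Markov's inequality show that, with probability at least $0.9$, none is planted at $(1,\kappa)$ and $J\le100c\sqrt{gL}\le(g-1)/2$. Given such a $J$, the planted actions are distinct with probability

$$\prod_{i=0}^{J-1}\left(1-\frac i{g-1}\right)\ge e^{-J^2/(g-1)}.$$

Thus $\Pr(E)\ge0.9e^{-Cc^2L}\ge\delta^{1/8}$ for small $c$, where we use $\delta\le1/4$.

Now condition on which records are planted, and average over $G$. Any given sequence of $J\le g-1$ distinct planted actions has probability

$$(g-1)^{-J}\prod_{i=0}^{J-1}\frac{g-1-i}{K-2-i}\le(K-2)^{-J}.$$

The sub-probability law of the log on $E$ is therefore dominated by $\tilde P^n$, where $\tilde P$ is $\bar P$ with the mass $\eta/g$ at $(1,\kappa)$ removed. From the table,

$$\sum\frac{\tilde P^2}P\le1+\sum\frac{(\tilde P-P)^2}P\le1+C(\kappa\epsilon^2+q^2).$$

The diagnostic misses the mixture with probability at most $\delta$. So the first claim of Lemma 1, together with (11), yields

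$$\delta^{1/8}-\delta\le\tilde P^n(\mathrm{alarm})\le\sqrt\delta\,e^{Cc}.$$

For $\delta\le1/4$, the left side is at least $1.18\sqrt\delta$. This is a contradiction when $c$ is small, and the third term follows. ∎
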